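# High-Precision First-Price Throttling Equilibria via a Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

First-price throttling equilibria were recently shown to be computable to residual accuracy $\delta$ in $\mathrm{poly}(N,\log(1/\delta))$ time, where $N$ is the input length. That proof integrates a differential equation, using spanning-tree polynomials, complex analysis, and high-order Taylor expansions. We give a short elementary proof of the same theorem. After one diagonal rescaling, the payment Jacobian has positive row and column sums. A discrete maximum principle then shows that Newton's iteration with a fixed Jacobian is a contraction, however ill conditioned the market is. The proof includes the bit complexity and also covers the known extension to general payment rules.

## 1 Introduction

Under *throttling*, a platform enforces advertiser $i$'s budget by admitting her to each auction with probability $\theta_i$. At equilibrium nobody overspends, and only advertisers who spend their whole budgets are throttled. For first-price auctions, Chen et al. (2021) proved that the equilibrium is unique and approximated it in time polynomial in $1/\delta$. Anonymous (2026) reduced this to a polynomial in $\log(1/\delta)$, answering a question of Chen & Li (2026). This paper simplifies the proof of that result.

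**The Conditioning Obstacle.** Anonymous (2026) raises payments in proportion to budgets and freezes each bidder who nears full participation. The difficulty is to take an accurate step of useful length when the Jacobian is almost singular. That paper expresses the direction through the matrix-tree theorem and finds a zero-free complex neighborhood for its denominator. It then applies Cauchy estimates and Picard iteration, computes Taylor coefficients by a recurrence, and bounds their encoding lengths.

We keep the path and replace all of this machinery by one observation. Column $k$ of the Jacobian is the average change in payments caused by the entry of bidder $k$. When each coordinate is measured in units of its own predicted step, the inverse Jacobian sends every such change to a vector whose $k$th coordinate is largest and nonnegative. These vectors average to the unit vector $e_k$, so each of their coordinates has mean absolute value at most two. A small relative change in the averaging probabilities therefore has a small effect, even after multiplication by the inverse Jacobian.

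**Main Theorem.** We prove Theorem 1.1 of Anonymous (2026) at full strength. Ties are allowed, budgets hold exactly, and no conditioning assumption is made.

**Theorem 1.1** (High-Precision Computation)**.** *There is a deterministic algorithm that takes a rational first-price market of encoding length $N$ and an integer $p\ge1$, runs in $\mathrm{poly}(N,p)$ time, and returns a rational $2^{-p}$-approximate throttling equilibrium.*

For any $\delta\in(0,1)$, the choice $p=\lceil\log_2(1/\delta)\rceil$ gives accuracy $\delta$ in $\mathrm{poly}(N,\log(1/\delta))$ time. Beyond calculus, the proof uses two textbook facts: a contraction of a closed box into itself has a fixed point, and nonsingular rational matrices can be inverted in polynomial time (Edmonds, 1967).

**Further Results.** The algorithm accesses payments only by evaluating them at points. Section 4 uses this to recover the extension to general payment rules.

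### 1.1 Related Work

**Throttling Equilibria.** The closest work is Anonymous (2026), which contains the only earlier proof of Theorem 1.1 known to us. From it we take the budget-proportional path with freezing, the entry inequalities and the resulting column dominance, the use of total log-odds to size and count steps, and the idea of summing errors in payments. We reprove what we need. Our contribution is the contraction estimate in Lemma 3.3 and the algorithm it permits. For second-price throttling, approximation is PPAD-hard (Chen et al., 2021; Liu, 2026) and exact computation is FIXP-complete (Huang et al., 2026; Shimizu, 2026).

**Newton Methods and M-Matrices.** Newton's iteration with a fixed Jacobian is the classical chord method (Ortega & Rheinboldt, 1970). Measuring the Jacobian's variation after applying its inverse is the affine-invariant viewpoint of Deuflhard & Heindl (1979). Multiplicative stability on a box drives the matrix-scaling algorithms of Cohen et al. (2017) and Allen-Zhu et al. (2017), and Vladu (2025) takes adaptive steps along a monotone path for symmetric M-matrices. Lemmas 3.1 and 3.2 use standard M-matrix arguments (Berman & Plemmons, 1994). Rescaling to obtain row and column dominance together is familiar from directed Laplacian solvers (Cohen et al., 2016). Alfa et al. (2002) give related entrywise perturbation bounds that are free of condition numbers.

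## 2 Preliminaries

A market has $n$ bidders and $m$ goods, with rational budgets $B_i>0$ and bids $b_{ij}\ge0$. Good $j$ ranks the bidders by a strict order $\succ_j$ in which higher bids come first. When the set $S$ participates, each good goes to its first-ranked member of $S$, who pays her bid. Let $\pi_i(S)$ be the total paid by $i$, and put $M_i=\pi_i(\{i\})=\sum_jb_{ij}$, so that $0\le\pi_i(S)\le M_i$.

A vector $\theta\in[0,1]^n$ gives $S$ probability $\mu_\theta(S)=\prod_{k\in S}\theta_k\prod_{k\notin S}(1-\theta_k)$. The expected payments are

$$P_i(\theta)=\sum_S\mu_\theta(S)\,\pi_i(S)=\theta_i\sum_jb_{ij}\prod_{k\succ_ji}(1-\theta_k).\tag{1}$$

**Definition 2.1** (Approximate Equilibrium; Chen et al., 2021)**.** The vector $\theta$ is a *$\delta$-approximate throttling equilibrium* if every bidder has $P_i(\theta)\le B_i$, and every bidder with $\theta_i<1-\delta$ has $P_i(\theta)\ge(1-\delta)B_i$.

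**Entry Vectors.** Call a vector $v$ *$k$-dominant* if

$$v_i\le0\quad(i\ne k),\qquad\sum_iv_i\ge0.\tag{2}$$

The entry vector $\Delta^k(S)=\pi(S\cup\{k\})-\pi(S\setminus\{k\})$ is $k$-dominant, because an entrant can only take goods from others and never lowers a winning bid. Since $P$ is affine in $\theta_k$,

$$\partial_kP(\theta)=P(\theta)|_{\theta_k=1}-P(\theta)|_{\theta_k=0}=\sum_S\mu_\theta(S)\,\Delta^k(S).\tag{3}$$

Hence $P_i$ is nonincreasing in $\theta_k$ for $k\ne i$. Also $|\partial_kP_i|\le M_i$ for every $k$, so

$$|P_i(\theta')-P_i(\theta)|\le nM_i\|\theta'-\theta\|_\infty.\tag{4}$$

A bidder with $M_k=0$ never pays, so (2) forces $\Delta^k\equiv0$. She affects no payment, and we delete her and report $\theta_k=1$. From now on $n\ge1$ and every $M_k>0$.

## 3 Continuation by Contraction

Each round raises the payment of every active bidder by approximately the same fraction $\tau$ of her budget. We find the direction of this move, prove that a simple iteration carries it out, and then count rounds and errors.

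### 3.1 The Budget-Proportional Direction

Fix $\theta\in(0,1)^n$ and a nonempty set $A$ of active bidders. A subscript $A$ denotes restriction to these coordinates. Let $J=[\partial_kP_i(\theta)]_{i,k\in A}$.

For $k\in A$, the vector $\Delta^k_A(S)$ is still $k$-dominant, since restriction discards only nonpositive entries. The set $S=\varnothing$ has positive probability and gives $\Delta^k_A(\varnothing)=M_ke_k$. By (3), $J$ therefore has nonpositive off-diagonal entries and positive column sums.

**Lemma 3.1** (Positive Direction)**.** *The matrix $J$ is invertible, and every coordinate of $d=J^{-1}B_A$ is positive.*

*Proof.* Suppose that $Jx\ge0$ and that $U=\{k:x_k<0\}$ is nonempty. Adding the rows in $U$ gives $\sum_kx_k\sum_{i\in U}J_{ik}\ge0$. For $k\in U$, the inner sum is at least the full column sum, so the term is negative. For $k\notin U$, the inner sum is nonpositive and $x_k\ge0$, so the term is nonpositive. This is a contradiction, and hence $Jx\ge0$ implies $x\ge0$.

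In particular, $Jx=0$ implies $\pm x\ge0$, so $J$ is invertible, and $d\ge0$. If $d_i=0$, then $B_i=(Jd)_i\le0$, which is false. □

### 3.2 Step Bounds from a Maximum Principle

For a step size $\tau>0$, put

$$y=\tau d,\qquad Y=\operatorname{diag}(y),\qquad H=JY,\qquad s_k=\frac{y_k}{\theta_k(1-\theta_k)}\quad(k\in A).\tag{5}$$

The matrix $H$ inherits nonpositive off-diagonal entries and positive column sums from $J$. Its row sums are also positive, because $H\mathbf1=Jy=\tau B_A$.

**Lemma 3.2** (Maximum Principle)**.** *If $Hx$ is $k$-dominant, then $x_k\ge0$ and $x_k\ge x_i$ for all $i\in A$. Consequently, $|x_i|\le2x_k-x_i$.*

*Proof.* Assume $x\ne0$, and let $x_i$ be a largest coordinate. The column sums are positive and $\mathbf1^\top Hx\ge0$, so $x_i>0$. The off-diagonal signs give $(Hx)_i\ge x_i(H\mathbf1)_i>0$. Only coordinate $k$ of $Hx$ can be positive, so $i=k$. The last claim restates the two inequalities just proved. □

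We look for the next point in the form $\theta+Yz$, where coordinates outside $A$ stay fixed. Define the chord map

$$T(z)=z+\mathbf1-H^{-1}\big(P_A(\theta+Yz)-P_A(\theta)\big).\tag{6}$$

Since $H\mathbf1=\tau B_A$, a fixed point of $T$ raises the active payments by exactly $\tau B_A$.

**Lemma 3.3** (Contraction)**.** *If $\sum_{k\in A}s_k\le1/(32n)$, then $T$ is $\frac14$-Lipschitz on $[0,2]^A$ in the maximum norm and maps this box into $[\frac12,\frac32]^A$.*

*Proof.* Let $z\in[0,2]^A$ and $\theta'=\theta+Yz$. For $k\in A$, both $\theta'_k/\theta_k$ and $(1-\theta'_k)/(1-\theta_k)$ lie in $[1-2s_k,1+2s_k]$. Thus $\theta'\in(0,1)^n$, and each ratio $\mu_{\theta'}(S)/\mu_\theta(S)$ lies between $1-\frac1{16n}$ and $e^{1/(16n)}\le1+\frac1{8n}$. Hence

$$|\mu_\theta(S)-\mu_{\theta'}(S)|\le\frac{\mu_\theta(S)}{8n}\qquad\text{for every }S.\tag{7}$$

Fix $k\in A$ and set $x(S)=y_kH^{-1}\Delta^k_A(S)$. By (3), column $k$ of $H$ is $y_k\sum_S\mu_\theta(S)\Delta^k_A(S)$, so

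$$\sum_S\mu_\theta(S)\,x(S)=e_k.\tag{8}$$

Differentiating (6) and using (3) at $\theta'$ gives

$$\frac{\partial T}{\partial z_k}(z)=e_k-\sum_S\mu_{\theta'}(S)\,x(S)=\sum_S\big(\mu_\theta(S)-\mu_{\theta'}(S)\big)\,x(S).$$

Each $Hx(S)$ is $k$-dominant. By (7), Lemma 3.2, and (8),

$$\left|\frac{\partial T_i}{\partial z_k}(z)\right|\le\frac1{8n}\sum_S\mu_\theta(S)\big(2x_k(S)-x_i(S)\big)=\frac{2-(e_k)_i}{8n}\le\frac1{4n}.$$

Summing over $k$ gives the Lipschitz bound on the convex box. Finally, $T(0)=\mathbf1$, so $\|T(z)-\mathbf1\|_\infty\le\|z\|_\infty/4\le\frac12$. □

### 3.3 An Algorithm on a Fixed Grid

Let $\delta=2^{-p}$ and $R=\max\{1,\max_iM_i/B_i\}$. Take the least positive integer $\ell$ with $2^\ell\ge1024\,n^3R\,\ell/\delta$, so that $\ell=O(p+\log(nR))=\mathrm{poly}(N,p)$. Set $\gamma=2^{-\ell}$ and $K=128n^2\ell$. The condition on $\ell$ then reads

$$4KnR\gamma\le\delta/2.\tag{9}$$

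The *grid* consists of the integer multiples of $\gamma$, and $\lceil\cdot\rceil_\gamma$ rounds each coordinate up to it. Since $\ell>p$, the grid contains $\frac32$ and $1-\delta/2$.

**Algorithm 1** Continuation by contraction

1. Set $\theta\leftarrow\gamma\mathbf1$, $t\leftarrow0$, and $A\leftarrow[n]$.
2. While $A\ne\varnothing$ and $t<1-\delta/2$, perform a round:
   - (a) Compute $J$ and $d=J^{-1}B_A$ at $\theta$.
   - (b) Define $Y$ and $T$ by (5) and (6), with
   $$\tau=\min\bigg\{\Big(32n\sum_{k\in A}\frac{d_k}{\theta_k(1-\theta_k)}\Big)^{-1},\ 1-\frac\delta2-t\bigg\}.$$
   - (c) Set $z\leftarrow\mathbf1$, and apply $z\leftarrow\lceil T(z)\rceil_\gamma$ a total of $\ell$ times.
   - (d) Set $\theta\leftarrow\lceil\theta+Yz\rceil_\gamma$ and $t\leftarrow t+\tau$. Remove from $A$ every $i$ with $\theta_i\ge1-\delta$.
3. Return $\theta$.

**Lemma 3.4** (One Round)**.** *Suppose a round starts at a grid point $\theta\in[\gamma,1-\delta/2]^n$ with $\theta_i<1-\delta$ for $i\in A$. It ends at a grid point $\theta^+$ in the same box. Coordinates outside $A$ are unchanged, and every $i\in A$ satisfies*

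$$\theta_i^+\ge\theta_i+y_i/2,\qquad|P_i(\theta^+)-P_i(\theta)-\tau B_i|\le3nM_i\gamma.\tag{10}$$

*Proof.* The choice of $\tau$ meets the hypothesis of Lemma 3.3. So $T$ has a fixed point $z^\star\in[\frac12,\frac32]^A$, and the rounded iterates also stay in this box. This gives the first inequality. For $i\in A$ we also have $1-\theta_i-y_iz_i\ge(1-2s_i)(1-\theta_i)\ge\delta/2$. As $1-\delta/2$ lies on the grid, $\theta_i^+\le1-\delta/2$.

Each iteration divides $\|z-z^\star\|_\infty$ by at least four and then adds at most $\gamma$. The final distance is therefore at most $4^{-\ell}+\frac43\gamma\le2\gamma$. Since every $y_i\le1$, the point $\theta^+$ is within $3\gamma$ of $\theta+Yz^\star$. The active payments at that point are $P_A(\theta)+\tau B_A$, so (4) gives the second inequality. □

The initial state meets the hypothesis of the lemma, and by induction so does every round.

### 3.4 Round Count, Error, and Running Time

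We now complete the proof of Theorem 1.1.

**Number of Rounds.** The product of odds $\Phi(\theta)=\prod_i\theta_i/(1-\theta_i)$ always lies strictly between $\gamma^n$ and $\gamma^{-n}$. Call a round *full* if $\tau$ equals the first term of the minimum, so that $\sum_is_i=1/(32n)$. In a full round, (10) gives

$$\frac{\Phi(\theta^+)}{\Phi(\theta)}=\prod_{i\in A}\Big(1+\frac{\theta_i^+-\theta_i}{\theta_i(1-\theta_i^+)}\Big)\ge\prod_{i\in A}\Big(1+\frac{s_i}2\Big)\ge1+\frac1{64n}.$$

Thus $64n$ full rounds at least double $\Phi$. It follows that $K$ full rounds would multiply $\Phi$ by at least $2^{2n\ell}=\gamma^{-2n}$, which is impossible. A round that is not full sets $t=1-\delta/2$ and is the last. There are therefore at most $K$ rounds.

**Feasibility and Complementarity.** Initially $t=0$, and $0\le P_i(\theta)\le nM_i\gamma$ by (4) and $P(0)=0$. A bidder who starts a round active was active in all earlier rounds. Summing (10) and applying (9) shows that, at the end of this round,

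$$|P_i(\theta)-tB_i|\le(3K+1)nM_i\gamma\le\frac\delta2B_i.\tag{11}$$

Since $t\le1-\delta/2$, she pays at most $B_i$. Once she leaves $A$, her own probability is fixed and the others can only rise, so her payment cannot increase. The output therefore respects every budget. If it has $\theta_i<1-\delta$, then $i$ is still active, so the loop ended with $t=1-\delta/2$. In that case (11) gives $P_i(\theta)\ge(1-\delta)B_i$, as Definition 2.1 requires.

**Running Time.** A round uses one matrix inversion, $O(\ell)$ matrix–vector products, and $O(n+\ell)$ evaluations of $P$. Payments come from the product formula in (1), and $J$ comes from the first equality in (3). The sums over $S$ occur only in the analysis.

The stored vectors $\theta$ and $z$ have $O(\ell)$ bits per coordinate. Hence $J$, $J^{-1}$, $d$, and the step size of a full round have encoding lengths bounded by one fixed polynomial in $N$ and $p$. Each of $t$ and the last step size is a signed sum of at most $K$ numbers of this size. So $Y$, $H^{-1}=Y^{-1}J^{-1}$, and each value $T(z)$ are computed exactly in polynomial time. With $K=O(n^2\ell)$ rounds, the total time is $\mathrm{poly}(N,p)$. □

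## 4 General Payment Rules

The same proof yields the computational statement in Theorem 4.1 of Anonymous (2026), whose two entry conditions imply (2) when summed over auctions.

**Corollary 4.1** (Computation from Payment Evaluation)**.** *Consider markets of encoding length $N\ge n$, with positive rational budgets and payments $\pi_i(S)\ge0$ that vanish for $i\notin S$. Suppose that every $\Delta^k(S)$ is $k$-dominant and that one polynomial-time algorithm evaluates $P$ exactly at rational points of $[0,1]^n$. Then Algorithm 1 finds a rational $2^{-p}$-approximate equilibrium in $\mathrm{poly}(N,p)$ time.*

*Proof.* Put $M_i=\pi_i(\{i\})=P_i(e_i)$. As an output of the evaluator, it has polynomial encoding length. The first inequality in (2) gives $\pi_i(S)\le M_i$. Sections 2 and 3 used the auction format only for this bound, for (2), and to evaluate $P$. □

The earlier proof of this extension also needed series interpolation and a Schwartz–Zippel bound on coefficient denominators. Neither is required here, because no series is computed.

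## 5 Conclusion

In coordinates scaled by the continuation direction, a maximum principle makes the chord iteration contract by a constant factor. This estimate and a count of odds give high-precision first-price throttling equilibria in polynomial time. As in the original theorem, the guarantee concerns the equilibrium conditions and does not assert $O(\delta)$ distance from the exact equilibrium.
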